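\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OT}{\mathrm{OT}}
\renewcommand{\lg}{\log_2}

\title{Shortest Insertion Orders for Uniform Words\\ with Prescribed Letter Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word of length $n$ is modified one letter at a time, following a prescribed sequence of letter counts, and must be exactly uniform after every modification.
We ask how far the writing position has to travel.
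When the distance between positions is a tree metric, we determine the minimum expected distance exactly, at every step and over every alphabet.
On a line, it is attained by reusing the rank of the last letter written, among its copies, as the leading digit of the next choice.
Turning $0^n$ into $1^n$ then takes a distance asymptotic to $\sqrt{\pi^3/32}\,n^{3/2}$, against $n^2/3$ for the Fisher--Yates shuffle.
In a memory made of blocks of size $B$, with $1\ll B\ll n$, the minimum number of changes of block is asymptotic to $n\sqrt{\pi/(2B)}$.
On a grid of fixed dimension, a total distance $O(n)$ is possible if and only if the dimension is at least three; in the plane, the minimum lies between $n(\log n)^{1/4-o(1)}$ and $O(n\sqrt{\log n})$.
As an application, we insert any prescribed number of ones into $0^n$, keeping every intermediate word uniform, with $O(n)$ expected bit operations in a bit-RAM and a number of random bits that is optimal to first order.
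\end{abstract}

\section{Introduction}

Let $X$ be a set of $n\ge2$ positions.
For a vector $c=(c_0,\dots,c_r)$ of non-negative integers with sum $n$, let $\W(c)$ be the set of words $X\to\{0,\dots,r\}$ with $c_x$ copies of each letter $x$.
A sampler that proceeds by insertions produces more than its output: it holds a uniform word after each of its steps.
We study this property for words of fixed length, an insertion being the replacement of one letter by another.
The basic case is a \emph{uniform filling}, that is, a random ordering $p_1,\dots,p_n$ of $X$ such that $\{p_1,\dots,p_t\}$ is a uniform $t$-subset for every $t$.
Writing ones in this order turns $0^n$ into $1^n$ through uniform words.
Reading a file in this order gives an exact random sample at whichever fixed time one stops.

Each $p_t$ is then uniform on $X$, and $\{p_1,p_2\}$ is a uniform pair, so that the writing position seems bound to jump across the whole word.
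Our question is whether it is.
\emph{Given a distance $d$ on $X$, how small can the expected length $\E\sum_td(p_t,p_{t+1})$ be?}

The question is suggested by the linear-time sampler of Bodini and Durand~\cite{BD}.
In their bit-RAM, using an address is free but computing it is charged bit by bit, so that a short move is cheaper than a long one.
Their insertions cost up to $O(\log^2n)$ bit operations each.
They therefore keep them for sparse words and for a few final corrections, and produce dense words by another method, which has no uniform intermediate words.

The known methods do not address the length.
The Fisher--Yates shuffle~\cite{Durstenfeld} gives a uniform ordering, of expected length $(n^2-1)/3$ on a line.
Sequential sampling~\cite{Vitter} sweeps the line once, but only its last word is uniform.
The recycling of ranks~\cite{BD,Zhang}, related to the general technique of~\cite{DraperSaad}, has been used to save random bits.
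Min-wise independent permutations~\cite{BCFM,TIS} are uniform fillings, and have been studied for the size of their support.
A gain of a factor $\sqrt B$ with blocks of size $B$ is known for some testing problems~\cite{AIOR}, which do not require uniform samples.
We know of no earlier study of the minimum length, and we obtain the following answer.

\begin{theorem}[informal version of the results of Section~\ref{sec:process}]
For every tree metric and every prescribed sequence of substitutions, an explicit process minimises the expected distance at each step.
The shortest uniform filling has expected length $(\sqrt{\pi^3/32}+o(1))\,n^{3/2}$ on a line, and has expected length $O(n)$ on a grid of fixed dimension $D$ exactly when $D\ge3$.
For every prescribed $k$, the first $k$ insertions of a uniform filling can be performed with $O(n)$ expected bit operations in the bit-RAM, reading a number of random bits that is optimal to first order.
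\end{theorem}

We start from the observation of~\cite{BD} that, given the new word, the letter just inserted is uniform among its copies.
The next position can be taken uniform among the copies of the letter to be erased, and we pass from the first to the second by an optimal transport.
Other processes may choose their positions with a bias that depends on the whole word, and on a cycle this does help.
On a tree it does not, because uniformity alone determines how the letter counts evolve on each side of each edge.
In the plane this argument gives only a linear bound, and we use a different one: a short path is almost straight at some scale, and then puts too many ones too quickly into a thin rectangle.
The order of growth in the plane is not determined here.
Finally, the fast algorithm is a recursive merge in which two lists of total length $s$ alternate only $O(\sqrt s)$ times.

Section~\ref{sec:process} defines the process and states the results, and Section~\ref{sec:tools} gathers the tools.
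Sections~\ref{sec:trees}, \ref{sec:bursts} and~\ref{sec:linear} treat, respectively, trees, caches and grids, and the algorithm.
Section~\ref{sec:conclusion} discusses the limits of the results.

\section{The transport process}\label{sec:process}

A \emph{schedule} is a deterministic sequence $c^0,\dots,c^k$ of count vectors in which $c^t$ is obtained from $c^{t-1}$ by removing one letter $x_t$ and adding one letter $y_t\ne x_t$.
A \emph{uniform process} for this schedule is a random sequence of words $W_0,\dots,W_k$ such that each $W_t$ is uniform on $\W(c^t)$, and such that $W_{t-1}$ and $W_t$ differ at a single position $p_t$.
Nothing else is assumed about the joint law.
The \emph{length} of the process is $\sum_{t=1}^{k-1}d(p_t,p_{t+1})$.
Uniform fillings correspond to the schedule $c^t=(n-t,t)$, $0\le t\le n$.

We allow distinct positions to be at distance $0$.
We call $d$ a \emph{tree metric} if the positions can be placed at vertices of a finite tree with non-negative edge lengths so that $d$ is the distance in this tree.
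The line $\{0,\dots,n-1\}$ is one example.
Another is a partition of $X$ into blocks, with $d=0$ inside a block and $d=1$ between blocks; the tree is a star with edges of length $1/2$, and the length of a process is its number of changes of block.

For two laws $\alpha,\beta$ on $X$, let $\OT(\alpha,\beta)$ be the minimum of $\E\,d(p,p')$ over their couplings $(p,p')$.
Let $\mu_x(w)$ be the uniform law on the positions of the letter $x$ in $w$, and put
\[
\Delta_t=\E\,\OT\big(\mu_{y_t}(W),\mu_{x_{t+1}}(W)\big),\qquad W\text{ uniform on }\W(c^t),\quad 1\le t<k.
\]
The \emph{transport process} is defined by Algorithm~\ref{alg:transport}, in which the choice of the optimal coupling depends only on $t$ and $W_t$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{The transport process}\label{alg:transport}
draw $W_0$ uniformly in $\W(c^0)$, and $p_1$ according to $\mu_{x_1}(W_0)$\;
\For{$t\leftarrow1$ \KwTo $k$}{
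  $W_t\leftarrow W_{t-1}$ with $y_t$ written at position $p_t$\;
  \If{$t<k$}{
    let $(p,p')$ be an optimal coupling of $\mu_{y_t}(W_t)$ and $\mu_{x_{t+1}}(W_t)$\;
    draw $p_{t+1}$ according to the law of $p'$ given $p=p_t$\;
  }
}
\end{algorithm}

Its correctness is the fixed-length form of~\cite[Lemma~3.4]{BD}.

\begin{lemma}\label{lem:uniform}
For every distance $d$, the transport process is uniform.
Given $W_t$, the positions $p_t$ and $p_{t+1}$ have the laws $\mu_{y_t}(W_t)$ and $\mu_{x_{t+1}}(W_t)$, and $\E\,d(p_t,p_{t+1})=\Delta_t$.
\end{lemma}

\begin{proof}
Assume that $(W_{t-1},p_t)$ is uniform among the words of $\W(c^{t-1})$ with a marked copy of $x_t$, as is the case for $t=1$.
Rewriting the marked letter is a bijection onto the words of $\W(c^t)$ with a marked copy of $y_t$.
Hence $W_t$ is uniform and, given $W_t$, the position $p_t$ has the law $\mu_{y_t}(W_t)$.
The pair $(p_t,p_{t+1})$ then follows the chosen coupling, which gives both the expected distance and the assumption for $t+1$.
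\end{proof}

On a line the monotone coupling is optimal, and the process takes a simple form.
If $p_t$ has rank $j$ among the copies of $y_t$, counting from $0$, then $p_{t+1}$ is the copy of $x_{t+1}$ of rank
\begin{equation}\label{eq:rank}
j'=\Big\lfloor (j+U)\,c^t_{x_{t+1}}\big/c^t_{y_t}\Big\rfloor,
\end{equation}
where $U$ is a fresh uniform variable on $[0,1)$.
Thus the rank, which~\cite{BD} returns to a source of randomness as a least significant digit, is used here as the most significant digit of the next choice.

\begin{example}
In a filling of $\{0,\dots,6\}$, suppose that $W_3=0101100$ and $p_3=3$, so that $j=1$.
There are three ones and four zeros, and $j'=\lfloor4(1+U)/3\rfloor$ equals $1$ or $2$ with equal probabilities.
The next one is written at position $2$ or $5$, and never at position $0$ or $6$.
\end{example}

Our main theorem says that, on a tree, no uniform process does better at any step.

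\begin{theorem}\label{thm:tree}
Let $d$ be a tree metric.
For every alphabet, every schedule and every uniform process,
\[
\E\,d(p_t,p_{t+1})\ge\Delta_t\qquad(1\le t<k).
\]
The transport process attains all these bounds, and can be chosen independently of the edge lengths of the tree.
\end{theorem}

\begin{corollary}\label{cor:line}
On a line, the minimum expected length of a uniform filling is $(\sqrt{\pi^3/32}+o(1))\,n^{3/2}$, and it is attained by the rule~\eqref{eq:rank}.
For blocks of a size $B$ dividing $n$, the minimum expected number of changes of block is at most $\pi n/(2\sqrt B)$, and it is asymptotic to $n\sqrt{\pi/(2B)}$ when $B\to\infty$ and $B=o(n)$.
\end{corollary}

The next statement covers two settings that are not trees.
In the first one, a cache holds whole blocks and is initially empty, a letter can be written only while its block is in the cache, and we count the blocks loaded.

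\begin{theorem}\label{thm:grid}
\begin{enumerate}
\item[(i)] Let $B$ divide $n$, and let the cache hold at most $n/(20B)$ blocks.
Under any replacement policy, every uniform filling makes at least $n/(25\sqrt B)$ loads on average.
\item[(ii)] Let $X=\{1,\dots,m\}^D$, with $D$ fixed, $n=m^D$ and the Euclidean distance.
The minimum expected length of a uniform filling is $\Theta(n)$ if $D\ge3$.
If $D=2$, it is
\[
\Omega\big(n(\log n)^{1/4}(\log\log n)^{-3/4}\big)\qquad\text{and}\qquad O\big(n\sqrt{\log n}\big).
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab:summary} compares these values with those of a uniform ordering.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
positions & Fisher--Yates & shortest uniform filling\\
\midrule
line & $\sim n^2/3$ & $\sim\sqrt{\pi^3/32}\,n^{3/2}$\\
blocks, $1\ll B\ll n$ & $n-B$ & $\sim n\sqrt{\pi/(2B)}$\\
grid, $D=2$ & $\Theta(n^{3/2})$ & between $n(\log n)^{1/4-o(1)}$ and $O(n\sqrt{\log n})$\\
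grid, $D\ge3$ & $\Theta(n^{1+1/D})$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\caption{Expected lengths of uniform fillings.}\label{tab:summary}
\end{table}

Since $1/\sqrt B$ is summable over the powers of two, a uniform filling needs to rewrite only $O(1)$ bits of the address per insertion on average.
Our last result shows that finding these bits costs no more.

\begin{theorem}\label{thm:linear}
There is a bit-RAM algorithm that, given $1\le k\le n$, writes $k$ ones successively into an array initially equal to $0^n$, with the following properties.
\begin{enumerate}
\item[(i)] For every $t\le k$, the array is uniform on $\W(n-t,t)$ after the $t$-th write.
\item[(ii)] The expected number of bit operations is $O(n)$, with an absolute constant and all preprocessing included.
\item[(iii)] The expected number of random bits is $(1+o(1))\Ent$ as $n\to\infty$, uniformly in $k$, where $\Ent=\max_{t\le k}\lg\binom nt$.
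\end{enumerate}
\end{theorem}

Any algorithm satisfying (i) samples a word of entropy $\Ent$, and so needs $\Ent$ random bits on average~\cite{KnuthYao}.
When $k=\Theta(n)$, the bound (ii) is a constant amortised cost per insertion, although each position has $\lg n$ bits of entropy.

\section{Model and tools}\label{sec:tools}

We first recall two facts on transport.
For an edge $e$ of a rooted tree, let $\lambda_e$ be its length and $A_e$ the set of positions below it.
A set \emph{separates} two positions if it contains exactly one of them, so that
\begin{equation}\label{eq:cuts}
d(p,p')=\sum_e\lambda_e\,\mathbf 1[A_e\text{ separates }p\text{ and }p'].
\end{equation}

\begin{lemma}[classical; see~\cite{EvansMatsen}]\label{lem:ot}
For a tree metric, $\OT(\alpha,\beta)=\sum_e\lambda_e|\alpha(A_e)-\beta(A_e)|$.
An optimal coupling that does not depend on the $\lambda_e$ can be computed from the masses of $\alpha$ and $\beta$ by comparisons and subtractions.
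\end{lemma}

\begin{proof}
Under any coupling, $A_e$ separates the two positions with probability at least $|\alpha(A_e)-\beta(A_e)|$.
Visit the vertices from the leaves upwards and, at each of them, pair as much as possible of the masses of $\alpha$ and $\beta$ that lie in its subtree and are still unpaired.
The mass that crosses $e$ is then exactly $|\alpha(A_e)-\beta(A_e)|$.
\end{proof}

The second fact is a form of the matching bound of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}.

\begin{lemma}[Bobkov and Ledoux {\cite[Cor.~5]{BobkovLedoux}}]\label{lem:akt}
Let $X\subset[0,1]^D$ be finite, let $S$ be a uniform $t$-subset of $X$, and let $\mu_S,\mu_X$ be the uniform laws on these sets.
For the Euclidean distance, $\E\,\OT(\mu_S,\mu_X)$ is at most $8\sqrt{(1+\ln 2t)/t}$ if $D=2$, and at most $13\sqrt D\,t^{-1/D}$ if $D\ge3$.
\end{lemma}

Let $N$ be the number of points of a uniform $t$-subset of $X$ that fall in a given set of size $a$.
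This hypergeometric variable has mean $at/n$ and variance $\frac{a(n-a)t(n-t)}{n^2(n-1)}$, and it has the law of a sum of $a$ independent Bernoulli variables~\cite{VM}.
It is therefore asymptotically normal whenever its variance tends to infinity, and it satisfies the bounds of Hoeffding and Chernoff
\begin{equation}\label{eq:tails}
\Prob\big(\pm(N-\E N)\ge x\big)\le e^{-2x^2/a},\qquad
\Prob\big(N\ge(1+\delta)\E N\big)\le e^{-\delta^2\E N/3},
\end{equation}
for $x\ge0$ and $0\le\delta\le1$.
For $0<a,t<n$, we put
\[
\gamma(n,a,t)=\E\Big|\frac Nt-\frac{a-N}{n-t}\Big|,\qquad
\chi(n,a)=\sum_{t=1}^{n-1}\gamma(n,a,t).
\]

\begin{lemma}\label{lem:chi}
We have $\gamma(n,a,t)\le\sqrt{\frac{a(n-a)}{(n-1)t(n-t)}}$ and $\chi(n,a)\le\pi\sqrt a$.
When $\min(a,n-a)\to\infty$, we have $\chi(n,a)\sim\sqrt{2\pi a(n-a)/n}$.
\end{lemma}

\begin{proof}
Since $\gamma(n,a,t)=\frac n{t(n-t)}\E|N-\E N|$, the first bound is the Cauchy--Schwarz inequality.
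The sum $\sum_{t=1}^{n-1}(t(n-t))^{-1/2}$ tends to $\int_0^1(x(1-x))^{-1/2}dx=\pi$, and is at most $\pi$ because the integrand is convex.
This gives the second bound.
Let $\min(a,n-a)\to\infty$ and fix $\varepsilon>0$.
For $\varepsilon n\le t\le(1-\varepsilon)n$, the variance of $N$ tends to infinity uniformly, so that $\E|N-\E N|\sim\sqrt{(2/\pi)\operatorname{Var}N}$ uniformly.
The other values of $t$ contribute $O(\sqrt{\varepsilon a(n-a)/n})$ by the first bound, and it remains to let $\varepsilon\to0$.
\end{proof}

The machine is needed only in Section~\ref{sec:linear}.
It is the bit-RAM of~\cite[Sec.~3]{BD}, with a constant number of registers and a memory of bits that are initially zero.
Drawing a fair bit, or accessing the memory bit whose address is in a register, has unit cost.
Arithmetic is done by the schoolbook methods.
As in the addressing of arrays in~\cite{BD}, rewriting the $\ell$ low-order bits of an address costs $O(\ell)$.
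A counter of $\ell$ bits can be incremented $u$ times, or decremented $u$ times, at a total cost $O(u+\ell)$; the same applies to a pointer that scans an array.

A variable with at most $K$ values is drawn \emph{by inversion} as follows.
We cut $[0,1)$ into intervals whose lengths are its probabilities, and read the binary digits of a uniform real $U$ until they determine the interval containing $U$.

\begin{lemma}\label{lem:inversion}
Inversion reads more than $\ell$ bits with probability at most $K2^{-\ell}$, and reads at most $\lg K+3$ bits on average.
\end{lemma}

\begin{proof}
At most $K$ dyadic intervals of length $2^{-\ell}$ have a cut point in their interior.
The second claim follows by summing $\min(1,K2^{-\ell})$ over $\ell\ge0$.
\end{proof}

\section{Trees: the crossings of a cut}\label{sec:trees}

In this section, $A$ is a subset of $X$, and $N_A(w)$ is the vector of the letter counts of $w$ inside $A$.
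In an arbitrary uniform process, the law of the next position given the whole word may be far from uniform.
The following lemma shows that this freedom disappears when only $N_A$ is observed.

\begin{lemma}\label{lem:cut}
In every uniform process, for $1\le t<k$,
\[
\Prob\big(p_t\in A\mid N_A(W_t)\big)=\mu_{y_t}(W_t)(A),\qquad
\Prob\big(p_{t+1}\in A\mid N_A(W_t)\big)=\mu_{x_{t+1}}(W_t)(A).
\]
\end{lemma}

\begin{proof}
Fix a step $1\le t\le k$ and let $\delta=c^t-c^{t-1}\ne0$.
At this step, $N_A$ increases by $\delta$ if $p_t\in A$, and is unchanged otherwise.
The function $f(\nu)=\Prob(N_A(W_{t-1})=\nu,\ p_t\in A)$ on $\mathbb Z^{r+1}$ therefore satisfies
\[
f(\nu)-f(\nu-\delta)=\Prob\big(N_A(W_{t-1})=\nu\big)-\Prob\big(N_A(W_t)=\nu\big).
\]
The right-hand side depends only on the schedule.
Since $f$ has finite support, summing this identity over $\nu,\nu-\delta,\nu-2\delta,\dots$ determines $f(\nu)$.
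Hence the triple $(N_A(W_{t-1}),\mathbf 1[p_t\in A],N_A(W_t))$ has the same law in all uniform processes, and it suffices to check the two formulas for the transport process.
There they hold conditionally on $W_t$ by Lemma~\ref{lem:uniform}, and their right-hand sides are functions of $N_A(W_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Conditioning on $N_A(W_t)$ and applying Lemma~\ref{lem:cut}, we get
\[
\E\big|\mathbf 1[p_t\in A]-\mathbf 1[p_{t+1}\in A]\big|\ge\E\big|\mu_{y_t}(W_t)(A)-\mu_{x_{t+1}}(W_t)(A)\big|.
\]
Take $A=A_e$, multiply by $\lambda_e$ and sum over the edges.
The left-hand side becomes $\E\,d(p_t,p_{t+1})$ by~\eqref{eq:cuts}, and the right-hand side becomes $\Delta_t$ by Lemma~\ref{lem:ot}.
The last assertion follows from Lemmas~\ref{lem:uniform} and~\ref{lem:ot}.
\end{proof}

For fillings, the minimum expected length on a tree is thus exactly
\begin{equation}\label{eq:optimum}
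\sum_e\lambda_e\,\chi(n,|A_e|),
\end{equation}
with the convention $\chi(n,0)=\chi(n,n)=0$.

\begin{proof}[Proof of Corollary~\ref{cor:line}]
On the line, \eqref{eq:optimum} is $\sum_{a=1}^{n-1}\chi(n,a)$.
By Lemma~\ref{lem:chi} and dominated convergence, this is asymptotic to
\[
\sqrt{2\pi}\,n^{3/2}\int_0^1\sqrt{x(1-x)}\,dx=\sqrt{2\pi}\,\frac\pi8\,n^{3/2}=\sqrt{\pi^3/32}\,n^{3/2}.
\]
For blocks, \eqref{eq:optimum} is $\frac n{2B}\chi(n,B)$, and Lemma~\ref{lem:chi} gives both claims.
\end{proof}

\section{Caches and grids: bursts of insertions}\label{sec:bursts}

In this section, $p_1,\dots,p_n$ is an arbitrary uniform filling.
Both lower bounds of Theorem~\ref{thm:grid} rest on the fact that a set $A$ rarely receives many more than $\sqrt{|A|}$ ones in quick succession.
Given integers $u,T\ge1$, we call a time $t$ a \emph{burst in $A$} if $p_t\in A$ and at least $u$ of the positions $p_{t'}$ with $t<t'\le t+T$ lie in $A$.

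\begin{lemma}\label{lem:burst}
If $A$ is not empty and $T|A|/n\le u/4$, the expected number of bursts in $A$ is at most $2|A|\exp(-u^2/(8|A|))$.
\end{lemma}

\begin{proof}
Let $\theta=|A|/n$, and let $N_t$ be the number of visits to $A$ up to time $t$; it is hypergeometric with mean $\theta t$.
The $i$-th visit can be a burst only if $i+u\le|A|$.
For such an $i$, put $t_0=\lceil(i+u/4)/\theta\rceil$ and $t_1=t_0+T$.
Since $\theta\le\theta T\le u/4$, we have
\[
\theta t_0\ge i+u/4,\qquad \theta t_1\le i+3u/4,
\]
and in particular $t_1<n$.
If the $i$-th visit takes place after $t_0$, then $N_{t_0}<i$.
If it takes place by $t_0$ and is a burst, then $N_{t_1}\ge i+u$.
Each event is a deviation of at least $u/4$, and has probability at most $\exp(-u^2/(8|A|))$ by~\eqref{eq:tails}.
Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}(i)]
Take $u=\lceil4\sqrt B\rceil\le5\sqrt B$ and $T=\lfloor n/\sqrt B\rfloor$.
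By Lemma~\ref{lem:burst}, the expected number of insertions that are bursts in their own block is at most $2e^{-2}n<0.3n$.
Cut the stays of the blocks in the cache after every $T$ insertions.
There are at most $n/T\le2\sqrt B$ cutting times, so that $Q$ loads give at most $Q+n/(10\sqrt B)$ pieces.
Among the insertions made in a block during one piece, all but at most the last $u$ are bursts.
Hence $0.7n\le5\sqrt B\,\big(\E Q+n/(10\sqrt B)\big)$, that is, $\E Q\ge n/(25\sqrt B)$.
\end{proof}

In the plane, the sets $A$ will be thin rectangles.
The choice of a scale at which a short curve is nearly straight is a standard device, in the spirit of Jones's travelling salesman theorem~\cite{Jones}.

\begin{proof}[Proof of Theorem~\ref{thm:grid}(ii)]
For the upper bounds, we use the transport process.
The ones and the zeros of $W_t$ are uniform subsets of sizes $t$ and $n-t$, and we compare the uniform law on each of them with $\mu_X$.
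By the triangle inequality and Lemma~\ref{lem:akt}, rescaled by $m$, the sum $\sum_t\Delta_t$ is $O(m\sum_tt^{-1/D})=O(n)$ if $D\ge3$, and $O(m\sum_t\sqrt{\log n/t})=O(n\sqrt{\log n})$ if $D=2$.
Every filling has length at least $n-1$, which settles the case $D\ge3$.

Now let $D=2$ and let $n$ be large.
Suppose that the expected length is at most $Vn$; we may assume $1\le V\le\lg n$.
Put
\[
J=\lfloor\tfrac14\lg n\rfloor,\qquad w=\lceil\lg J\rceil,\qquad\varepsilon=\sqrt{w/J},
\]
so that $2^{-w}\le\varepsilon\le1$.
Let $n'\ge n/2$ be the largest multiple of $2^J$ that is smaller than $n$, and write $z_t=p_{t+1}$ for $0\le t\le n'$.

We first choose a scale.
For $0\le h\le J$, let $L_h$ be the expected length of the polygonal line through the $z_t$ with $2^h\mid t$.
This sequence is non-negative and non-increasing, and $L_0\le2Vn'$.
Among the $\lfloor J/w\rfloor\ge J/(2w)$ values $h=0,w,2w,\dots$ with $h+w\le J$, one therefore satisfies
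\[
L_h-L_{h+w}\le4\varepsilon^2Vn'.
\]
Fix this $h$, put $T=2^{h+w}$ and $R=16VT$, and divide $[0,n']$ into $n'/T$ windows of $T$ steps.
For a window, let $\lambda$ be the distance between the two ends of the path, and let $\Lambda\ge\lambda$ be the length of the polygonal line through its $z_t$ with $2^h\mid t$.
The window is \emph{good} if the path has length at most $R$ in it and $\Lambda-\lambda\le\varepsilon^2R$.
By Markov's inequality, these two conditions fail in a uniformly chosen window with probabilities at most $1/8$ and $1/4$.
On average, there are thus at least $n'/(2T)$ good windows.

Next we confine half of a good window to a thin rectangle.
Let $\mathcal L$ be the line through its two ends.
If a vertex of the polygonal line is at distance $y$ from $\mathcal L$, then $\Lambda^2\ge\lambda^2+4y^2$.
Hence $4y^2\le(\Lambda-\lambda)(\Lambda+\lambda)\le2\varepsilon^2R^2$, and $y\le\varepsilon R$.
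These vertices cut the path into $2^w$ parts of $2^h$ steps, and at least half of the parts have length at most $2R/2^w\le2\varepsilon R$.
Consequently, at least $T/2$ of the first $T$ points of the window lie within $3\varepsilon R$ of $\mathcal L$.
They also lie within $R$ of the first point.
Rotating $\mathcal L$ about this point by an angle of at most $\varepsilon$, we find that they lie in a rectangle with sides $2R$ and $8\varepsilon R$, the direction of the first side being a multiple of $\varepsilon$ in $[0,\pi)$.

There are at most $5/\varepsilon$ such directions.
For each of them, consider, in the rotated coordinates, the rectangles
\[
[2Ri,\,2R(i+2))\times[8\varepsilon Ri',\,8\varepsilon R(i'+2)),\qquad i,i'\in\mathbb Z.
\]
One of these contains the rectangle found above.
Let $\mathcal A$ be the deterministic family of their non-empty intersections with $X$.
A point lies in four rectangles per direction, so that $\sum_{A\in\mathcal A}|A|\le20n/\varepsilon$.
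Since $\varepsilon R\ge16$ and $R\le16n^{1/4}\lg n$, every $A\in\mathcal A$ satisfies
\[
|A|\le(4R+2)(16\varepsilon R+2)\le85\varepsilon R^2\le n/16.
\]

Finally we count bursts, with $u=T/4$.
In a good window, the first $T/4$ of the confined points are bursts in one set of $\mathcal A$.
The expected total number of bursts is therefore at least $n'/8\ge n/16$.
Lemma~\ref{lem:burst} applies to every $A\in\mathcal A$, and gives
\[
\frac n{16}\le\sum_{A\in\mathcal A}2|A|\exp\Big(-\frac{T^2}{128|A|}\Big)\le\frac{40n}\varepsilon\exp\Big(-\frac c{\varepsilon V^2}\Big),\qquad c=\frac1{128\cdot85\cdot256}.
\]
Thus $V^2\ge c/(\varepsilon\ln(640/\varepsilon))$.
Since $\varepsilon=\Theta(\sqrt{\log\log n/\log n})$, this is the announced bound.
\end{proof}

\section{Linear time: merging with few runs}\label{sec:linear}

In this section, $X=\{0,\dots,n-1\}$ and the alphabet is binary.
Computing a transport at every step would be too slow.
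We build the filling by recursive merging instead, as \textsc{MergeShuffle}~\cite{MergeShuffle} builds a permutation.

Let $a,a'\ge1$ and $s=a+a'$.
A \emph{merge} is a random word with $a$ letters $\mathtt L$ and $a'$ letters $\mathtt R$.
It is \emph{fair} if, for every $t$, the number $I_t$ of $\mathtt L$'s among its first $t$ letters has the same law as in a uniform word.

\begin{lemma}\label{lem:interleave}
Take uniform fillings of two disjoint sets of sizes $a$ and $a'$, and a fair merge, all three independent.
Interleaving the fillings according to the merge gives a uniform filling of the union.
\end{lemma}

\begin{proof}
A given $t$-set with $i$ points in the first set is the set of the first $t$ positions with probability $\Prob(I_t=i)\big/\big(\binom ai\binom{a'}{t-i}\big)=1/\binom st$.
\end{proof}

We use a merge that repeats its last letter as often as possible, in the manner of a lifted Markov chain~\cite{DHN}.
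The first letter of the \emph{lazy merge} is $\mathtt L$ with probability $a/s$.
After $t$ letters, put $\alpha=I_t/t$ and $\beta=(a-I_t)/(s-t)$.
A last letter $\mathtt L$ is repeated with probability $\min(1,\beta/\alpha)$, and a last letter $\mathtt R$ with probability $\min(1,(1-\beta)/(1-\alpha))$.
A \emph{run} is a maximal sequence of equal consecutive letters.

\begin{lemma}\label{lem:lazy}
The lazy merge is fair, and its first $t$ letters meet at most $1+4\sqrt t$ runs on average.
Given the counts of $\mathtt L$ and $\mathtt R$ at the end of a run and the letter of this run, the next run can be drawn exactly with $(\log 2s)^{O(1)}$ bit operations and $O(\log s)$ random bits on average.
The same holds for the first run.
\end{lemma}

\begin{proof}
Assume that $I_t$ and the $t$-th letter have the same joint law as in a uniform word, which is true for $t=1$.
Given $I_t$, the $t$-th letter is then $\mathtt L$ with probability $\alpha$.
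The next one is $\mathtt L$ with probability $\min(\alpha,\beta)+\max(0,\beta-\alpha)=\beta$, again as in a uniform word, which proves the assumption for $t+1$.
The two letters differ with probability
\[
\E|\alpha-\beta|=\gamma(s,a,t)\le\sqrt{\frac s{2t(s-t)}}\le\frac1{\sqrt t}+\frac1{\sqrt{s-t}},
\]
by Lemma~\ref{lem:chi}.
Summing this bound over the first $t-1$ pairs of letters gives at most $4\sqrt t$.

By symmetry, it suffices to draw a run of $\mathtt L$'s.
Suppose that the counts of $\mathtt L$ and $\mathtt R$ are $i_0$ and $i'$ just after its first letter.
When the first count has reached $i<a$, the run continues with probability $\min(1,q_i)$, where
\[
q_i=\frac{(a-i)(i+i')}{i\,(s-i-i')}.
\]
We have $q_i\ge1$ exactly when $ia'\le ai'$.
The probability that the run reaches $i$ is therefore the product of the $q_u$ over the interval $\max(i_0,\lfloor ai'/a'\rfloor+1)\le u<i$.
This product is a quotient of at most eight factorials of integers not exceeding $s$.
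With $\ell=10\lceil\lg s\rceil$, it can be computed to within $2^{-\ell}$ in $\ell^{O(1)}$ bit operations, using Stirling's series for the arguments above $\ell^2$ and exact factorials for the others~\cite[Ch.~4]{BrentZimmermann}.

These products are the cut points of an inversion with at most $s$ values.
As in~\cite{BringmannFriedrich}, we first try to conclude at low precision: we read $\ell$ bits of $U$ and perform a binary search with the approximate cut points.
A comparison is inconclusive only if $U$ is within $O(2^{-\ell})$ of a cut point, which has probability $O(s^{-9})$.
In that case we redo the inversion with the same $U$ in exact rational arithmetic, at a cost $O(s^4)$ per bit of $U$.
By Lemma~\ref{lem:inversion}, the expected number of bits read beyond the first $\ell$ is $O(s^{-9})$, so that this case adds $O(1)$ to both expectations.
The first letter of the merge is drawn directly by inversion.
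\end{proof}

Merging all the way down to single letters would waste a constant fraction of the random bits, so we stop at short intervals, whose fillings are read from a table.
Let $\kappa(p,p')$ be the smallest number of low-order bits of $p$ that must be rewritten to obtain $p'$.
The next lemma keeps the transport process for $\kappa$ while reducing its support.
Its splitting argument is of the kind used for small min-wise independent families~\cite{BCFM,TIS}.

\begin{lemma}\label{lem:leaf}
Let $b\ge2$ be a power of two, $1\le g\le b$ and $K=b^2\sum_{t=0}^g\binom bt$.
With $K^2b^{O(1)}$ bit operations, one can compute a law on at most $K$ sequences $(p_1,\dots,p_g)$ in $\{0,\dots,b-1\}$, whose probabilities are multiples of $1/b!$, such that $\{p_1,\dots,p_t\}$ is a uniform $t$-subset for every $t\le g$, and $\E\sum_{t<g}\kappa(p_t,p_{t+1})\le6b$.
\end{lemma}

\begin{proof}
The distance $\kappa$ is that of the leaves of a complete binary tree with edges of length $1/2$.
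By~\eqref{eq:optimum} and Lemma~\ref{lem:chi}, the transport filling has expected length at most $\sum_{h\ge0}\frac b{2^{h+1}}\pi2^{h/2}<6b$.
It suffices to preserve the law of $p_1$ and that of each triple $(W_t,p_t,p_{t+1})$, $t<g$.
With the couplings of Lemma~\ref{lem:ot}, the probabilities of these triples are multiples of $1/\big(t(b-t)\binom bt\big)$, and hence of $1/b!$.

Start from the $b$ sequences of length one.
To extend the sequences of length $t$, group them according to $(W_t,p_t)$.
For each group, subdivide an interval whose length is the probability of the group in two ways: by the probabilities of its sequences, and by those of the triples $(W_t,p_t,p_{t+1})$.
Each piece of the common refinement defines a sequence of length $t+1$ and its probability.
The triples then have the required law, and so do the pairs $(W_{t+1},p_{t+1})$.
Each of the $t\binom bt$ groups gains fewer than $b$ sequences, so that there are never more than $K$.
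All the numbers involved have $b^{O(1)}$ bits, which gives the running time.
\end{proof}

We now describe the algorithm when $n$ is large and $\rho=k/n\ge(\lg n)^{-3}$.
Let $\phi(x)=h_2(\min(x,1/2))$, where $h_2$ is the binary entropy.
This function is concave, vanishes at $0$, and satisfies $x\le\phi(x)\le x\lg(e/x)$ on $(0,1]$.
Let $b$ be the largest power of two with $b\,\phi(\rho)\le\frac18\lg n$, and put
\[
\eta=b\rho,\qquad g=\min\big(b,\lceil\eta+\eta^{2/3}\rceil\big),\qquad\ell=\lceil\lg K\rceil+(\lg b)^2,
\]
with $K$ as in Lemma~\ref{lem:leaf}.
Then
\begin{equation}\label{eq:parameters}
\tfrac1{16}\lg n<b\,\phi(\rho)\le b\le(\lg n)^4,\qquad
\Omega(\log n/\log\log n)\le\eta\le\lg n.
\end{equation}
The usual bound $\sum_{t\le g}\binom bt\le2^{b\phi(g/b)}$ and the inequality $\phi(g/b)\le(g/\eta)\phi(\rho)$, which comes from concavity, give
\begin{equation}\label{eq:ell}
\ell\le(1+o(1))\,b\,\phi(\rho),\qquad 2^\ell\le n^{1/8+o(1)}.
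\end{equation}

The \emph{nodes} of height $h$, for $\lg b\le h\le\lceil\lg n\rceil$, are the non-empty sets $X\cap[i2^h,(i+1)2^h)$; those of height $\lg b$ are the leaves.
Each node with two children carries a lazy merge, and a node with one child carries a single run.
A leaf of size $b$ takes its first $g$ positions from Lemma~\ref{lem:leaf}, and each further position uniformly among its remaining zeros.
We call these further insertions \emph{slow}.
If there is a shorter leaf, all its insertions are slow.
The objects attached to different nodes are independent, and are drawn only as far as they are needed.
The algorithm is the call \textsc{Advance}$(\mathrm{root},k)$ of Algorithm~\ref{alg:advance}.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{Advance}$(v,t)$ performs the next $t$ insertions of the node $v$}\label{alg:advance}
\eIf{$v$ is a leaf}{write ones at the next $t$ positions of its filling\;}{
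  \While{$t>0$}{
    \lIf{$v$ has no unfinished run}{draw the next run of its merge}
    $u\leftarrow\min(t,\text{ number of unused letters of this run})$\;
    mark $u$ letters of the run as used; $t\leftarrow t-u$\;
    \textsc{Advance}$(\text{the child designated by the run},u)$\;
  }
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For bounded $n$ we use the Fisher--Yates shuffle, so let $n$ be large.
Assume first that $\rho\ge(\lg n)^{-3}$.
By Lemma~\ref{lem:interleave} and induction on the height, every node defines a uniform filling, which proves (i).
In particular, the number $T_v$ of insertions made in a node $v$ is hypergeometric with mean $\rho|v|$.
It is a function of the merges of the strict ancestors of $v$, and is thus independent of the object attached to $v$.

We begin with the internal nodes.
By Lemma~\ref{lem:lazy} and Jensen's inequality, the expected number of runs drawn at height $h$ is at most
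\[
\lceil n/2^h\rceil\big(1+4\sqrt{\rho2^h}\big)=O\big(n\sqrt{\rho/2^h}\big),
\]
since $\rho2^h\ge\eta\ge1$ and $2^h<2n$.
Within a call, every iteration of the loop except possibly the first draws a run.
The number of calls at height $h$ is therefore at most one plus the number of runs drawn above this height, and its expectation is also $O(n\sqrt{\rho/2^h})$.

An internal node of height $h$ keeps its size, the state of its merge and its pending value of $t$ in a record of $O(h)$ bits, so that no stack is needed.
The address of a bit of a record is the concatenation of the first position of the node, of its height and of an offset.
By~\eqref{eq:parameters}, the last two fields need only $O(\log b)=O(h)$ bits, even for the records of the leaves described below.
Passing from a node to a child, or back, thus rewrites $O(h)$ low-order bits of this address and of the address of the output.
A call, an iteration or a run at height $h$ costs $h^{O(1)}$ on average, and the total is
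\[
O\Big(n\sum_{h\ge\lg b}2^{-h/2}h^{O(1)}\Big)=O(n).
\]
A run at height $h$ reads $O(h)$ random bits on average.
By~\eqref{eq:parameters}, all the runs together read
\[
O\big(n\sqrt{\rho/b}\,\log b\big)=O\big((n/b)\sqrt\eta\,\log b\big)=o\big(n\phi(\rho)\big).
\]

We turn to the leaves.
A sequence of Lemma~\ref{lem:leaf} is encoded by $p_1$ followed, for each step, by the $\kappa(p_t,p_{t+1})$ new low-order bits in self-delimiting form.
The code has length $O(b\log b)$, and $O(b)$ on average.
We precompute a table that gives, for each value of the first $\ell$ bits of $U$, the code of the sequence selected by inversion, or a flag if these bits do not determine it.
By~\eqref{eq:ell}, the law and the table cost $n^{1/4+o(1)}$ bit operations.
At its first call, a leaf of size $b$ reads $\ell=O(b)$ random bits and copies the corresponding code into its record.
The flag appears with probability at most $K2^{-\ell}\le b^{-\lg b}$.
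The inversion is then completed by binary search among the exact cut points, which costs $b^{O(1)}$ per bit of $U$; by Lemma~\ref{lem:inversion}, this adds $o(1)$ to the expected cost of the leaf.

The record of a leaf also keeps its number of ones, its last position and a cursor in its code.
A call scans the code from the cursor, rewrites the indicated bits of the output address, and writes a one after each step.
Apart from $(\log b)^{O(1)}$ operations, which were counted above, its cost is proportional to the length scanned.
Without the slow insertions, a leaf therefore costs $O(b)$ bit operations and at most $\ell+o(1)$ random bits on average.

A slow insertion is performed by scanning the leaf, at an expected cost $b^{O(1)}$.
By~\eqref{eq:tails} and~\eqref{eq:parameters}, a leaf of size $b$ makes one with probability $\Prob(T_v>g)\le\exp(-\eta^{1/3}/3)=b^{-\omega(1)}$.
The slow insertions thus cost $o(n/b)+b^{O(1)}$ in total, the shorter leaf included.
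Altogether, the algorithm performs $O(n)$ bit operations and, by~\eqref{eq:ell}, reads at most $(1+o(1))\,n\phi(\rho)$ random bits on average.
Since $n\phi(\rho)=\Ent+O(\log n)$ and $n\phi(\rho)\ge n/(\lg n)^3$, this proves (ii) and (iii) in this range.

If $k<n/(\lg n)^3$, we apply the rule~\eqref{eq:rank} directly, and (i) follows from Lemma~\ref{lem:uniform}.
As in~\cite[Sec.~4]{BD}, a binary tree of counters of ones is kept in the initially zero memory.
It gives the rank of a one, or the zero of a given rank, in $O(\log^2n)$ bit operations.
After $t$ insertions, the rank $j'$ takes at most $2n/t$ values given $j$.
Inversion draws it with at most $\lg(n/t)+4$ random bits and $O(\log^3n)$ bit operations on average.
The total time is $O(n)$.
Counting also the first position, the expected number of random bits is at most
\[
\lg\frac{n^k}{(k-1)!}+4k=k\lg\frac nk+O(k)\le\Ent+O(k).
\]
This proves (iii), because $\Ent\ge k\lg(n/k)\ge3k\lg\lg n$.
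\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Theorem~\ref{thm:tree} does not extend to all metrics.
On the cycle $\mathbb Z/5\mathbb Z$, the transport filling has expected length $\frac32+\frac76+\frac76+\frac32=\frac{16}3$.
On the other hand, choose one of the orderings $(0,1,2,3,4)$ and $(0,2,3,4,1)$ with equal probabilities, and apply a uniform rotation.
This is a uniform filling, and its expected length is $5$.

For every metric, the transport process remains optimal among the processes in which each $p_t$ has the law $\mu_{x_t}(W_{t-1})$ given $W_{t-1}$.
Indeed, by the proof of Lemma~\ref{lem:uniform}, the pair $(p_t,p_{t+1})$ is then a coupling of $\mu_{y_t}(W_t)$ and $\mu_{x_{t+1}}(W_t)$ given $W_t$.
We do not know whether giving up this property can gain an unbounded factor.
The plane is the natural test case: the exponent of $\log n$ there lies between $1/4$ and $1/2$, and finding it is the main problem that we leave open.

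Theorem~\ref{thm:linear} has two restrictions.
It concerns binary words, and its excess of random bits is only shown to be $o(\Ent)$, whereas~\cite{BD} obtains $O(\Ent/\log n)$ when the last word alone has to be uniform.
It would be interesting to reach a constant amortised number of bit operations per substitution for arbitrary schedules over a fixed alphabet, as long as all the counts stay proportional to $n$.

\end{document}
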